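# An Exponential Memory–Sample Tradeoff for One-Pass Quadratic Discrimination in the HDLSS Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of its training set a quadratic observer must keep in high-dimensional, low-sample-size (HDLSS) imaging. For every memory budget of $\rho\le n^{1/200}$ images, we construct a family of pairs of centered, ill-conditioned Gaussian classes on $n$ pixels. From $O(\rho\log n)$ stored images, one singular value decomposition finds a single channel that separates the classes almost perfectly. Every one-pass learner that stays within the budget is still at chance after $n^{1/200}$ images. The condition number is $\exp(O(\log^2 n))$, and an image is counted as $\Theta(\log^2 n)$ bits per pixel. With polynomial condition number and $\rho\le2^{\sqrt{\log n}}$, the two sample sizes become $O(\rho\sqrt{\log n})$ and $2^{\sqrt{\log n}}$. The main tool is a general reduction. On a short, slightly noisy stream of nearly orthogonal vectors in a random basis, any memory-bounded algorithm can be simulated by one that keeps only a few linear combinations of the vectors.

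## 1 Introduction

Two classes of images with the same mean can still differ in covariance, and a quadratic test statistic can detect the difference. When the number of pixels $n$ far exceeds the number of training images, such a statistic is usually computed from a few channels $v=Tg$, where $g\in\mathbb R^n$ is the image and $T$ is $p\times n$. Performance depends only on the row space of $T$, which is a point of the Grassmann manifold $\mathrm{Gr}(p,n)$. For classes $N(0,K_1)$ and $N(0,K_2)$, a standard figure of merit is the Jeffreys divergence

$$J(T)=\operatorname{tr}(C_2^{-1}C_1)+\operatorname{tr}(C_1^{-1}C_2)-2p,\qquad C_i=TK_iT^\top. \tag{1}$$

Talwar, Kupinski and Jalilzadeh [1] maximize this criterion by Riemannian inexact gradient descent (RiGD). They reduce the bias of the sample gradient by adding training images as the iteration proceeds. The gradient involves the covariances only through the products $TK_i$, whose estimates can be accumulated one image at a time. A method of this kind can therefore run in the memory of $O(p)$ images.

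What is lost by discarding the images? One might hope that anything learnable from a small stored training set can also be learned from a moderately longer stream. We show that this fails for Gaussian classes, for every one-pass algorithm, and by an exponential margin.

### 1.1 Related work

The HDLSS regime was formulated in [2], and channelized quadratic observers were developed in [3]. For known centered classes, the Fukunaga–Koontz transform [4] maximizes (1).

Exponential memory–sample tradeoffs began with Raz's theorem on parity learning [5]. Its extensions to sparse parities [6, 7] are the nearest Boolean analogue of our result. Brown, Bun and Smith [8] show that several natural Boolean tasks, learnable from about $N_0$ examples of length $n$, require about $nN_0$ bits of memory. For a stream of length $N$, their bounds generally weaken by a factor $N_0/N$.

For Gaussian data, Sharan, Sidford and Valiant [9] and Dagan, Kur and Shamir [10] proved lower bounds at the memory scale $n^2$, for regression and for finding null vectors. A recent preprint [11] obtains the sharp $n\log(1/\epsilon)$ sample bound for isotropic regression. Tradeoffs for Gaussian detection and mixture problems appear in [12, 13].

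Bounds at the scale $n^2$ do not settle the HDLSS question, because the whole training set is much smaller than that. Embedding a hard $r$-dimensional problem gives a threshold of about $r^2$ numbers, which is less than one image when $r\ll\sqrt n$. We obtain a threshold of about $nr$. To our knowledge, this is the first exponential tradeoff for Gaussian classes at the memory scale of an HDLSS training set.

Our reduction is in the spirit of the linear sketching theorem of Li, Nguyen and Woodruff [14] and of lifting with the inner product gadget [15]. Its last step is an entropy version of the dense model argument [16]. Nested scales were used for memory–query lower bounds by Blanchard [17] and by Yu and Blanchard [18]. Conditioning a Wishart matrix on queries is an idea from [19].

### 1.2 Contribution

Our results are as follows.

- **Reduction to Span Learners:** Consider at most $d^{1/100}$ slightly noisy vectors in a random basis of $\mathbb R^d$, with normalized Gram matrix within $\varepsilon\le d^{-30}$ of the identity. Any one-pass algorithm with $\frac1{12}\rho d\log_2(1/\varepsilon)$ bits can be simulated by a learner that keeps $\rho$ linear combinations of the vectors and sees only inner products (Theorem 1).
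- **Halving the Number of Rounds:** Behind a much stronger Gaussian background of rank $10\rho$, two rounds of a first-order learner of width $\rho$ are worth at most one (Theorem 2).
- **Application to Imaging:** For $\rho\le N\le n^{1/200}$, we give classes of condition number $n^{O(1)}2^{O(\log^2N)}$ that are learnable from $O(\rho\log N)$ images. Reducing the memory by a factor $O(\log N)$ makes $N$ images insufficient for every one-pass learner (Theorem 3).

Section 2 gives definitions and assumptions. Section 3 proves the reduction, and Section 4 analyzes the reduced model. Section 5 applies both to channel learning.

## 2 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_V$ for the orthogonal projection onto $V$. A matrix $X$ *on* $U\times V$ means $\Pi_UX\Pi_V$. The coordinate subspace with index set $\mathcal I$ is $\mathbb R^{\mathcal I}$, and $\gamma$ is the standard Gaussian density. Distances between laws are in total variation. The letters $c,C$ denote positive absolute constants.

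**Definition 1 (One-Pass Learner).** A stream is divided into fixed consecutive groups. A one-pass learner with $S$ bits has a state $\omega$ that takes at most $2^S$ values. On each group, it replaces $\omega$ by an arbitrary measurable, randomized, time-dependent function of $\omega$ and that group. Its output is a function of its last state.

**Definition 2 (Span Learner).** Let $X$ be a symmetric matrix whose indices are divided into consecutive, possibly empty, groups. A span learner of width $\rho$ starts with $V=\{0\}$. On group $\mathcal I$, it forms $V^+=V+\mathbb R^{\mathcal I}$ and is shown $X$ on $V^+\times V^+$. It then chooses a new $V\subseteq V^+$ of dimension at most $\rho$. It may be randomized, and it remembers its entire transcript. A *first-order learner* is defined in the same way, but is shown $X$ only on $V\times V^+$.

When $X$ is a Gram matrix, $V$ holds the coefficients of the linear combinations kept in memory. A first-order learner sees the outputs of its current channels on the new data.

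We use two standard facts.

**(F1)** [20, Corollary 5.35]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.

**(F2)** [21, Chapter 7]. For $a+b\le d$, an $a\times b$ block $A$ of a uniform $d\times d$ orthogonal matrix has density proportional to $\det(I-AA^\top)^{(d-a-b-1)/2}$ on $\{\|A\|<1\}$.

### 2.1 Assumptions

The reduction uses the following two assumptions.

**Assumption 1 (Nearly Orthogonal Stream).** The pair $(\beta,E)$ has an arbitrary law, where $\beta$ takes finitely many values and $E$ is a symmetric $M\times M$ matrix with $\|E\|\le\varepsilon$. Given this pair, $Y=[y_1,\dots,y_M]\in\mathbb R^{d\times M}$ is uniform subject to $Y^\top Y=I+E$. The stream consists of the vectors $h_t=\sqrt d\,y_t+\sigma\xi_t$, with independent standard Gaussian $\xi_t$.

**Assumption 2 (Scales).** The dimension $d$ exceeds an absolute constant, $\rho\ge1$, and

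$$M\le d^{1/100},\qquad e^{-d^{1/100}}\le\sigma\le\varepsilon\le d^{-30},\qquad S\le\tfrac1{12}\rho d\log_2(1/\varepsilon).$$

## 3 Reduction to Span Learners

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\omega$ be the last state of a one-pass learner with $S$ bits. There is a span learner of width $\rho$, with input $E$ and the same groups, whose output $\hat\omega$ satisfies*

$$\mathrm{TV}\big((\beta,E,\omega),(\beta,E,\hat\omega)\big)\le d^{-1/50}.$$

*The span learner may depend on the law of $(\beta,E)$.*

The main point is that $S$ bits cannot describe more than $\rho$ directions sharply. We first make this precise.

### 3.1 Blurring One Direction

Fix $t\le M$ and a subspace $V\subseteq\mathbb R^t$ of dimension $b>\rho$. Put $q=\varepsilon^{-1/3}$, $s=\sigma/d$ and $k=\lfloor d/2\rfloor$. Then $q\ge d^{10}$ and $2^S\le q^{db/4}$. Let $\mathcal W$ be an $(s/d)$-net of the unit sphere of $V$, with $|\mathcal W|\le(3d/s)^b$.

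On functions of $H\in\mathbb R^{d\times t}$, define three kinds of convolution.

- $\mathcal G$ convolves with the law of $s\,\Xi\Pi_V$, where $\Xi$ is standard Gaussian.
- $\mathcal S_w$, for $w\in\mathcal W$, convolves with the law of $\lambda w^\top$. The entries of $\lambda\in\mathbb R^d$ are independent, with density proportional to $e^{-q^2|x|}$.
- $\mathcal U_i$, for a given $u_i\in\mathbb R^d$, convolves with the law of $d^{-2}u_i\zeta^\top$, where $\zeta$ is standard Gaussian in $V$.

Set $\mathcal T=\mathcal G\,\mathcal U_1\cdots\mathcal U_k$. For a family $f=(f_\omega)$ indexed by states, operators and inequalities apply to each $\omega$ separately. Norms and inner products include summation over $\omega$.

**Lemma 1.** *Let $f\ge0$ satisfy $\sum_\omega f_\omega\le\Lambda\gamma$, and let $u_1,\dots,u_k$ be independent standard Gaussian vectors. There is a family $F\ge0$, depending on the $u_i$, such that*

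$$\mathcal Tf\le 2dq^b\sum_{w\in\mathcal W}\mathcal S_w\mathcal Tf+F,\qquad \mathbb E\|F\|_1\le2\Lambda e^{-d}.$$

*Proof.* None of the convolutions moves $H\Pi_{V^\perp}$. By fixing this part and integrating over it at the end, we may assume that $V=\mathbb R^t=\mathbb R^b$ and $\Lambda=1$.

Write $\mathcal T=\mathcal T_k\cdots\mathcal T_1$, where $\mathcal T_i$ combines $\mathcal U_i$ with Gaussian smoothing of variance $s^2/k$. At frequency $\Omega\in\mathbb R^{d\times b}$, the squared Fourier multiplier of $\mathcal T_i$ is

$$\exp\big(-s^2|\Omega|^2/k-d^{-4}|\Omega^\top u_i|^2\big).$$

There are three cases.

- If $|\Omega|\ge d/s$, it is at most $e^{-2d}\le q^{-b}$.
- If all $b$ singular values of $\Omega$ are at least $d^2q$, its expectation is at most $\det(I+2d^{-4}\Omega^\top\Omega)^{-1/2}\le q^{-b}$.
- Otherwise, some $w\in\mathcal W$ has $|\Omega w|\le d^2q+1\le q^2$. The multiplier of $\mathcal S_w$, namely $\prod_j(1+q^{-4}(\Omega w)_j^2)^{-1}$, is then at least $1/e$.

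The multipliers of all the $\mathcal S_w$ are positive. Plancherel's theorem therefore gives

$$\mathbb E_{u_i}\|\mathcal T_ig\|_2^2\le q^{-b}\|g\|_2^2+e\sum_w\langle g,\mathcal S_wg\rangle. \tag{2}$$

Starting from $F_0=f$, define

$$\mathcal A_i=\Big\{F_i>eq^b\sum_w\mathcal S_wF_i\Big\},\qquad F_{i+1}=\mathcal T_{i+1}(F_i\mathbf 1_{\mathcal A_i}).$$

For $g=F_i\mathbf 1_{\mathcal A_i}$, the last term of (2) is at most $\langle g,e\sum_w\mathcal S_wF_i\rangle\le q^{-b}\|g\|_2^2$. Since $F_i$ is independent of $u_{i+1}$ and $\|f\|_2\le1$, it follows that $\mathbb E\|F_k\|_2^2\le(2q^{-b})^k$.

By Cauchy–Schwarz, the expected mass of $F_k$ on $[-d,d]^{d\times b}$ is at most

$$\big(2^S(2d)^{db}(2q^{-b})^k\big)^{1/2}\le q^{-db/16}\le e^{-d}.$$

Its expected mass outside this cube is at most that of $\mathcal T\gamma$, which is below $e^{-d}$.

Finally,

$$\mathcal Tf=F_k+\sum_{i<k}\mathcal T_k\cdots\mathcal T_{i+1}(F_i\mathbf 1_{\mathcal A_i^c}).$$

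Convolutions commute, and $F_i\le\mathcal T_i\cdots\mathcal T_1f$. Each summand is therefore at most $eq^b\sum_w\mathcal S_w\mathcal Tf$. Take $F=F_k$. ∎

### 3.2 Proof of the Reduction

Call $H\in\mathbb R^{d\times t}$ *regular* if $\|H^\top H/d-I\|\le d^{-1/4}$. By (F1), irregular matrices have Gaussian measure at most $e^{-c\sqrt d}$.

We approximate the process by a sequence of *models*. A model at time $t$ is a law of $(\beta,E,\ell,H,\omega,Z)$ with three properties.

**(a)** The pair $(\beta,E)$ has its given law. The variable $\ell$ is the transcript so far of a span learner on $E$, with current subspace $V\subseteq\mathbb R^t$. While a group is being processed, $\dim V$ may exceed $\rho$.

**(b)** Given $\ell$, the pair $(H,\omega)$ is independent of $(\beta,E)$. The matrix $H\in\mathbb R^{d\times t}$ is regular and has conditional density at most $\Lambda\gamma$.

**(c)** Given all these variables, $Z\in\mathbb R^{d\times(M-t)}$ is drawn as follows. Take a fresh standard Gaussian matrix $W$, and choose $Z$ uniformly subject to

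$$Z^\top Z=\Sigma:=I+E_{>t,>t},\qquad H^\top Z=X+\sigma W,\quad\text{where } X:=\sqrt d\,\Pi_VE_{\le t,>t}.$$

Here $Z$ stands for the unread columns of $Y$. Except with probability $e^{-d}$, we have $|X+\sigma W|\le1/d$, and the constraints are then feasible. If they are infeasible, put $Z=0$.

At $t=0$, the true process is a model with $\Lambda=1$. We make at most $2M$ changes, each multiplying $\Lambda$ by at most $\exp(d^{0.03})$. Hence $\Lambda\le\exp(d^{0.05})$ throughout.

**The density of $Z$.** Let $\mathsf R_\Sigma$ be the uniform law on $\{Z^\top Z=\Sigma\}$. By (F2), under this law $H^\top Z$ has density

$$\pi_{H,\Sigma}(x)=\pi_0\det(H^\top H/d)^{-(M-t)/2}(\det\Sigma)^{-t/2}\det(I-AA^\top)^{(d-M-1)/2},$$

where $A=(H^\top H)^{-1/2}x\Sigma^{-1/2}$. The density in (F2) is largest at zero and is supported in a cube of side 2, so $\pi_0\ge(2\sqrt d)^{-M^2}$.

Let $\varphi$ denote the density of a matrix with independent $N(0,\sigma^2)$ entries. For regular $H$, on the set $|H^\top Z|\le1/d$, the law in (c) has the following density with respect to $\mathsf R_\Sigma$:

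$$\frac{\varphi(H^\top Z-X)}{\pi_{H,\Sigma}(H^\top Z)}=e^{\theta}\,\pi_0^{-1}\varphi(H^\top Z-X),\qquad|\theta|\le d^{-1/5}. \tag{3}$$

**Step 1: reading a vector.** Start from a model at time $t-1$. Write $Z=[z,Z']$, and append $h=\sqrt d\,z+\sigma\xi$ to $H$. Add the $t$-th coordinate vector to $V$, and add the newly visible entries of $E$ to $\ell$.

Apart from the infeasible event, the law of $h$ given $H$ depends on $E$ only through these entries. This gives the independence in (b).

To check (c), condition on $(\beta,E,\ell,H,\omega)$. The law of $(h,Z')$ is invariant under orthogonal maps fixing $H$. It is therefore determined by the joint law of

$$H^\top Z',\qqu\quad h^\top Z'=\sqrt d\,E_{t,>t}+\sigma\xi^\top Z',\qquad H^\top h,\qquad|h|^2.$$

Expand $\xi=(\xi_1,\xi_2,\xi_3)$ in the Gram–Schmidt basis for $[H,z]$, then $Z'$, then the orthogonal complement. Then $Z'^\top\xi=R_1\xi_1+R_2\xi_2$, with $\|R_1\|,\|R_2-I\|\le1/d$. The pair $(H^\top h,|h|^2)$ is a function of $H^\top z$, $\xi_1$ and $|\xi_2|^2+|\xi_3|^2$.

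Shifting a $\chi^2_{d-M}$ variable by $a$ changes its law by $O(|a|/\sqrt d)$. So $|\xi_2|^2$ may be replaced by an independent copy at cost $O(M/\sqrt d)$. After that, $R_1\xi_1+R_2\xi_2$ may be replaced by an independent standard Gaussian vector at cost $O(M/d)$. The resulting law satisfies (c).

It remains to bound the density of $h$. Decompose $h=h_\parallel+h_\perp$ relative to the span of $H$. The direction of $h_\perp$ is uniform and independent of $(h_\parallel,|h_\perp|)$.

Given $z$, the term $\sigma\xi$ bounds the density of this pair by $(C/\sigma)^M$. Except with probability $O(1/d)$, we have $|h_\parallel|\le1$ and $\big||h_\perp|-\sqrt d\big|\le1$. On that set, the corresponding density under $\gamma$ is at least $e^{-CM}$.

We condition on this event, and then on regularity of $[H,h]$. Property (b) now holds with $\Lambda$ multiplied by at most $(C/\sigma)^M$. The whole step costs $O(M/\sqrt d)$.

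Once a group has been read, apply the learner's update to $\omega$ and the new columns of $H$. This preserves (a)–(c).

**Step 2: discarding a direction.** Fix $\ell$, and suppose that $b=\dim V>\rho$. If $t=M$, any direction can be discarded, so assume $t<M$. Let $f_\omega(H)$ be the joint density of $(H,\omega)$.

Call $\mathcal E=(\beta,E,Z)$ a *future*. Draw $L=\lfloor d^{1/10}\rfloor$ futures independently given $H$, and let $\mathbb P$ be the law of $(\omega,\mathcal E_1,\dots,\mathcal E_L)$. Write $\mathbf Z=[Z_1,\dots,Z_L]$ and $\mathbf X=[X_1,\dots,X_L]$.

Let $\mathsf R$ be the reference law under which the futures are independent, $(\beta_j,E_j)$ has its law given $\ell$, and $Z_j\sim\mathsf R_{\Sigma_j}$. For $g\ge0$, define

$$\Phi(g,\mathbf X)=\pi_0^{-L}\int g(H)\,\varphi(H^\top\mathbf Z-\mathbf X)\,dH\ \le\ \exp(d^{0.14})\,\|g\|_1. \tag{4}$$

Given $H$, the $Z_j$ are small perturbations of independent uniform frames orthogonal to $H$. Thus $\sigma_{\min}(\mathbf Z)\ge1/2$ except with probability $O(1/d)$. By (3), after removing mass $O(1/d)$, the law $\mathbb P$ is supported on this event and has $\mathsf R$-density at most $2\Phi(f_\omega,\mathbf X)$. We bound this density in three stages.

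*First,* Jensen's inequality gives $\mathbb E\varphi(x+\Delta)\ge\varphi(x)\exp(-\mathbb E|\Delta|^2/2\sigma^2)$ for centered $\Delta$. Since $s=\sigma/d$, we get $\Phi(f_\omega,\mathbf X)\le2\Phi(\mathcal Gf_\omega,\mathbf X)$.

*Second,* under $\mathsf R$ the matrix $\mathbf Z$ is rotation invariant and has fewer than $d/2$ columns. We can therefore couple it with independent standard Gaussian $u_1,\dots,u_k$ so that $u_i^\top\mathbf Z=0$ for all $i$. To do so, draw the $u_i$ first, and place $\mathbf Z$ in their orthogonal complement with uniform orientation.

The functional $\Phi$ is then unchanged by each $\mathcal U_i$. Lemma 1 gives

$$\Phi(\mathcal Gf_\omega,\mathbf X)\le2dq^b\sum_w\Phi(\mathcal S_w\mathcal Gf_\omega,\mathbf X)+\Phi(F_\omega,\mathbf X).$$

By (4), the last term has total expected mass at most $e^{-d/2}$.

*Third,* if $\sigma_{\min}(\mathbf Z)\ge1/2$, there is $x\in\mathbb R^d$ with $x^\top\mathbf Z=w^\top\mathbf X$ and

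$$\|x\|_1\le2d\sqrt{LM}\,\varepsilon\le q^{-2}.$$

Translation by $xw^\top$ changes $\mathcal S_w\mathcal Gf_\omega$ by a factor at most $e$. A change of variables gives

$$\Phi(\mathcal S_w\mathcal Gf_\omega,\mathbf X)\le e\,\Phi\big(\mathcal S_w\mathcal Gf_\omega,(I-ww^\top)\mathbf X\big).$$

Now define a comparison law $\mathbb Q$. Choose $w$ uniformly from $\mathcal W$. Draw $(H,\omega)$ from $\mathcal S_w\mathcal Gf$, conditioned on regularity. Then draw $L$ independent futures from the kernel $\mathsf K_w(\cdot\mid H)$ that samples $(\beta,E)$ given $\ell$ and applies (c) with $V\cap w^\perp$ in place of $V$.

On regular matrices, $\mathcal S_w\mathcal G\gamma\le2\gamma$. This follows from $\gamma(H+\Delta)\le\gamma(H)e^{-\langle H,\Delta\rangle}$ and the small smoothing scales. So under $\mathbb Q$, the density of $H$ given $w$ is at most $4\Lambda\gamma$.

Irregular matrices have mass at most $\Lambda e^{-c\sqrt d}$ under $\mathcal S_w\mathcal Gf$. If some $|H^\top Z_j|>1/d$, the factor $\varphi$ is at most $e^{-d}$ times its maximum. By (4), both contributions remain $O(1/d)$ after multiplication by $dq^b|\mathcal W|$.

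Applying (3) to $\mathbb Q$, we conclude that, as laws of $(\omega,\mathcal E_1,\dots,\mathcal E_L)$,

$$\mathbb P\le D\,\mathbb Q+\text{a measure of mass }O(1/d),\qquad D=Cdq^b|\mathcal W|. \tag{5}$$

Note that $\log D=O(d^{0.02})$.

We turn this domination into an approximation. Normalize $\min(\mathbb P,D\mathbb Q)$ to a probability law, which is within $O(1/d)$ of $\mathbb P$. Adjoin $(w,H)$ using their conditional law under $\mathbb Q$. The resulting law $\mathbb M$ satisfies $\mathbb M\le2D\,\mathbb Q$.

Under $\mathbb Q$, the futures are independent given $(w,H,\omega)$. The chain rule and superadditivity of relative entropy give

$$\sum_{j=1}^L\mathbb E_{\mathbb M}\,\mathrm{KL}\big(\mathbb M(\mathcal E_j\in\cdot\mid w,H,\omega)\,\big\|\,\mathsf K_w(\cdot\mid H)\big)\le\log(2D).$$

Some summand is at most $\log(2D)/L$.

For the new model, draw $(w,H,\omega)$ from its marginal under $\mathbb M$, and then draw one future from $\mathsf K_w(\cdot\mid H)$. By Pinsker's inequality, the law of $(\omega,\mathcal E)$ changes by at most

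$$\sqrt{\log(2D)/L}+O(1/d)=O(d^{-0.035}).$$

In this model, $w$ is independent of $(\beta,E)$ given $\ell$. It is therefore a legitimate random choice of the span learner, which records $w$ and replaces $V$ by $V\cap w^\perp$.

If $\mathbb M(w)\ge1/(d|\mathcal W|)$, the density of $H$ given $w$ is at most $8dD\Lambda\gamma$. The other values of $w$ have total probability at most $1/d$. For them, replace $H$ by a Gaussian matrix conditioned on regularity before drawing the future. Properties (a)–(c) hold again.

**Completing the simulation.** After each group, repeat Step 2 until $\dim V\le\rho$. Each step is used at most $M$ times. The true continuation depends only on $(\omega,Z)$ and fresh noise, so the errors add. Their sum is $O(Md^{-0.035})\le d^{-1/50}$.

At the end, the span learner draws $\hat\omega$ from the law of $\omega$ given $\ell$. By (b), this reproduces the last model and proves Theorem 1. ∎

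## 4 First-Order Learners in a Strong Background

A span learner still remembers every inner product it has seen. The next theorem shows that this does not help it see quickly past a strong background.

**Theorem 2.** *Let $1\le\rho\le M$ and $R\le M$, and let $A\in\mathbb R^{10\rho\times M}$ be standard Gaussian. Take a first-order learner of width $\rho$ with $2R$ groups. There is a first-order learner of width $\rho$, on the $R$ groups formed by merging consecutive pairs, with the following property. For every fixed symmetric $\Delta$, its output on $\Delta$ is within $CM^3\|\Delta\|^{1/8}$ of the original learner's output on $X=A^\top A+\Delta$.*

*Proof.* We first record a bound for shifted Wishart matrices. Let $G$ be a standard $a\times a$ Wishart matrix with $\nu\ge a+5$ degrees of freedom. Its density is continuously differentiable, with logarithmic gradient $\frac12((\nu-a-1)G^{-1}-I)$. Since $\mathbb EG^{-1}=I/(\nu-a-1)$, integration along a segment gives

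$$\mathrm{TV}(G,G+\Delta')\le a\|\Delta'\|\qquad\text{for symmetric }\Delta'. \tag{6}$$

The new learner maintains the original learner's transcript and the restriction of $X$ to its current subspace. Consider two consecutive groups $\mathcal I_1,\mathcal I_2$, and let $V_0,V_1,V_2$ be the successive subspaces.

The new learner is shown $\Delta$ on $V_0\times(V_0+\mathbb R^{\mathcal I_1\cup\mathcal I_2})$. It therefore knows $A^\top A$ on $V_0\times V_0$. By rotation invariance, it may represent $AV_0$ in the first $\rho$ coordinates.

Split the fresh columns of $A$ into their first $\rho$ rows $A'$ and their remaining $9\rho$ rows $A''$. The new learner samples $A'$. This determines $X$ between $V_0$ and both groups, so the first round is simulated exactly. In particular, $V_1$ is independent of $A''$.

Let $U_i$ be an orthonormal basis of the projection of $V_i$ onto $\mathbb R^{\mathcal I_i}$. On the fresh indices, put $D=A''^\top A''+\Delta$. The second round and the restriction of $X$ to $V_2$ are determined by three blocks:

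$$D_1=U_1^\top DU_1,\qquad D_2=U_1^\top D_{\mathcal I_1\mathcal I_2},\qquad D_3=U_2^\top DU_2.$$

The basis $U_2$ is chosen after $D_1$ and $D_2$ are generated. Let $\Delta_1,\Delta_2,\Delta_3$ be the corresponding blocks of $\Delta$. Decompose the columns of $A''$ in $\mathcal I_2$ along the range of $A''U_1$ and its complement. This gives the successive conditional laws

$$\begin{aligned}
D_1&=G_1+\Delta_1,\\
D_2&=(D_1-\Delta_1)^{1/2}\,\Xi+\Delta_2,\\
D_3&=U_2^\top(D_2-\Delta_2)^\top(D_1-\Delta_1)^{-1}(D_2-\Delta_2)U_2+G_2+\Delta_3.
\end{aligned}$$

Here $\Xi$ is a fresh standard Gaussian matrix. The matrices $G_1,G_2$ are fresh Wishart matrices of size at most $\rho$, with at least $8\rho$ degrees of freedom.

The new learner uses these formulas with $\Delta_1=\Delta_2=\Delta_3=0$, and keeps $V_2$.

We may assume that $\Theta=\|\Delta\|^{-1/8}$ is finite and large. Under the simulated law, Markov's inequality shows that $\|D_1^{-1}\|\le\Theta$ and $\|D_2\|\le\Theta$, except with probability $O(M^2/\Theta)$. The errors are as follows.

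- The first formula costs at most $M\|\Delta\|$, by (6).
- On the stated event, the second compares two Gaussian laws at distance $O(M\Theta\|\Delta\|)$.
- On the same event, the third shifts $G_2$ by a matrix of norm $O(\Theta^4\|\Delta\|)$, and (6) applies again.

Each merged round thus costs $O(M^2/\Theta)$, whatever the preceding history. Couple the rounds successively, and let the new learner act arbitrarily on an impossible history. Summing over the rounds proves the theorem. ∎

## 5 Learning Channels on the Grassmannian

### 5.1 Problem formulation

Let $n$ be even. For a sufficiently large absolute constant $C$, take integers satisfying

$$1\le\rho\le N,\qquad C\le N\le n^{1/200},\qquad C(\log n+\log^2N)\le B\le n^{1/200}. \tag{7}$$

The parameter $B$ plays the role of bit depth. Set

$$\varepsilon=2^{-B},\quad\sigma=\varepsilon^4,\quad\delta=N^{-50},\quad m=\lceil\log_2(2N+1)\rceil,\quad r=10(\rho+2)m.$$

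Then $\varepsilon\le\min(n^{-30},\delta^m)$ and $r=\Theta(\rho\log N)$.

In $\mathbb R^{n/2}$, choose mutually orthogonal subspaces $F',F'',L_0,\dots,L_{m-1}$ uniformly at random. The first two have dimension $\lfloor n/5\rfloor$, and each $L_j$ has dimension $10(\rho+2)$. Define

$$K_0=\varepsilon\sum_{j<m}\delta^j\Pi_{L_j},\qquad K'=\Pi_{F'}+K_0+\sigma^2I,\qquad K''=\Pi_{F''}+K_0+\sigma^2I.$$

The two centered classes have covariances

$$K_1=\operatorname{diag}(K',K''),\qquad K_2=K_1+\varepsilon^7I. \tag{8}$$

An image therefore has two independent halves, which share the low-rank background covariance $K_0$. The classes differ only in their white noise level. Both spectra lie in $[2^{-8B},2]$.

A combination of second halves in which the background cancels is almost orthogonal to every first half from class 1. This suggests the following learner.

> **Algorithm 1: Channel from Stored Images**
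>
> 1. Read $r+1$ images from class 1. Store their second halves as the columns of $G$.
> 2. Read $100(r+1)$ further images from class 1. For each first half $g'$, store $g'^\top G$ as a row of a matrix $P$.
> 3. Find a unit vector $\alpha$ minimizing $|P\alpha|$.
> 4. Return the single channel $T=[(G\alpha)^\top,\ 0]$.

**Theorem 3.** *Assume (7), and let the classes be given by (8).*

*(i) For every choice of the subspaces, Algorithm 1 reads $O(\rho\log N)$ images once and uses $O(\rho nB\log N)$ bits. With probability $1-O(1/N)$, it returns a channel with $J(T)\ge c\,2^B$, and thresholding $|Tg|^2$ has error $O(2^{-B/4})$ on each class.*

*(ii) Consider any one-pass learner with at most $\rho nB/100$ bits that reads $N$ images, one at a time, from classes of its choice. It classifies a further image from a uniformly random class correctly with probability at most $1/2+O(1/N)$. If it outputs a full-rank $T$ with $p\le N$ rows, then $J(T)\le N2^{-B}$ with probability $1-O(1/N)$. These probabilities include the choice of subspaces.*

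### 5.2 Detection performance

Part (ii) follows from a stronger statement: a learner with this memory cannot notice added white noise.

**Lemma 2.** *Consider a one-pass learner with at most $\rho nB/98$ bits that reads $2N$ images from class 1. Fix $\eta_1,\dots,\eta_{2N}\in[0,\varepsilon^6]$. Adding independent $N(0,\eta_tI)$ noise to image $t$, for every $t$, changes the law of the last state by $O(1/N)$. The laws are averaged over the subspaces.*

*Proof.* Let $\beta$ be a uniform bit indicating whether the noise is added. Regard the stream as $M=4N$ half-images, read in groups of two. For now, omit the white noise of variance $\sigma^2$.

On $\bigoplus_jL_j$, the covariance $K_0$ is at least $\varepsilon^2I$. Removing the added noise on this subspace therefore costs only $O(\sqrt{rM}\,\varepsilon^4)$.

Condition on all coordinates of the half-images and of the potential added noise outside $\bigoplus_jL_j$, in a uniformly random basis adapted to the subspaces. The half-images still have uniform orientation. Their Gram matrix is

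$$\Gamma_0+\varepsilon X^{(0)},\qquad X^{(j)}=A_j^\top A_j+\delta X^{(j+1)},\qquad X^{(m)}=\beta X_*.$$

The $A_j\in\mathbb R^{10(\rho+2)\times M}$ are independent standard Gaussian matrices. The fixed matrix $\Gamma_0$ comes from $F'$ and $F''$. The fixed matrix $\varepsilon\delta^mX_*$ is the change caused by the added noise.

Put $d=\lfloor n/8\rfloor$. By (F1), except with probability $O(me^{-cN})$, we have

$$\Gamma_0\succeq dI,\qquad\|\varepsilon\delta^mX_*\|\le Cn\varepsilon^3,\qquad\|A_j\|^2\le CN\ \text{ for all } j.$$

On this event, $\|X_*\|\le1$ and every $\|X^{(j)}\|\le N^2$. Imposing or removing the event changes the laws below by $O(me^{-cN})$.

Set $E=\varepsilon X^{(0)}/d$. We can produce the half-images from the stream of Assumption 1. Choose a fixed $Q\in\mathbb R^{(n/2-d)\times M}$ with $Q^\top Q=\Gamma_0-dI$. Append to $h_t$ the $t$-th column of $Q$ plus white noise of variance $\sigma^2$. Then apply one uniformly random orthogonal map to all the resulting vectors. This gives the required law, including the omitted noise.

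For each fixed orthogonal map, the composition is a one-pass learner with the same memory. Assumption 2 holds, because $\rho nB/98\le\rho dB/12$. Theorem 1 replaces it by a span learner of width $\rho$ on $X^{(0)}$, at cost $d^{-1/50}\le1/N$.

This span learner can be run as a first-order learner of width $\rho+2$ with one extra empty group. The latter keeps all of $V^+$ until the next round, when it sees $X^{(0)}$ on $V^+\times V^+$. Add further empty groups until there are $2^m$.

Apply Theorem 2 successively for $j=0,\dots,m-1$, conditioning on $\Delta=\delta X^{(j+1)}$. Since $\|\Delta\|\le N^{-48}$, each application costs $O(N^{-3})$.

We are left with a first-order learner on $\beta X_*$ that has a single group. It starts with $V=\{0\}$ and is shown nothing. Its output is therefore independent of $\beta$. ∎

*Proof of Theorem 3.* (i) The $r+1$ columns of $G$ have background components in a space of dimension $r$. Some unit vector $\alpha_0$ cancels these components, and it can be chosen independently of the other components.

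Thus $G\alpha_0=x+\sigma\xi$, with $x\in F''$. Except with probability $e^{-cn}$, we have $|x|^2,|\xi|^2\le n$. Since $K'x=\sigma^2x$ and $\|K'\|\le2$,

$$(G\alpha_0)^\top K'(G\alpha_0)\le6\sigma^2n.$$

By (F1), with probability $1-O(1/N)$, two further bounds hold for all unit $\alpha$. First, $|P\alpha|^2/(100(r+1))$ is within a factor 2 of $(G\alpha)^\top K'(G\alpha)$. Second, $|\Pi_{F''}G\alpha|^2\ge n/8$.

For the minimizing $\alpha$, the unit vector $t=G\alpha/|G\alpha|$ therefore satisfies

$$t^\top K't\le192\,\varepsilon^8. \tag{9}$$

The same channel has variance at least $\varepsilon^7$ under class 2, so $J(T)\ge c/\varepsilon$. Comparing its squared output with $\varepsilon^{15/2}$ gives error $O(\varepsilon^{1/4})$ on each class. Rounding all stored numbers to $O(B)$ bits affects only the constants.

(ii) A class-2 image is a class-1 image plus white noise of known variance, so the learner can generate it itself. The classification claim is then Lemma 2, with noise added only to the test image.

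For the channel claim, let $\mathcal B$ be the event that the row space of $T$ contains a unit vector $t$ with $t^\top K_1t\le\varepsilon^{13/2}$. We show that

$$\Pr(\mathcal B)=O(1/N). \tag{10}$$

Take the rows of $T$ to be orthonormal. Extend the learner so that it keeps its state, reads $p$ more images, and records their $p\times p$ matrix of channel outputs. This takes $O(p^2B)$ further bits, which fits within the budget of Lemma 2. Let it accept if the smallest singular value is at most $\varepsilon^{25/8}$.

If the extra images come from class 1, it accepts with probability at least $\Pr(\mathcal B)-O(1/N)$.

Now add white noise of variance $\varepsilon^6$ to these images. Acceptance requires some column to lie within $\sqrt p\,\varepsilon^{25/8}$ of the span of the others. Each column contains independent $N(0,\varepsilon^6I)$ noise, so this has probability $O(p^{3/2}\varepsilon^{1/8})=O(1/N)$. Lemma 2 gives (10).

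Outside $\mathcal B$, every eigenvalue $\mu$ of $C_1^{-1}C_2$ lies in $[1,1+\sqrt\varepsilon]$. Hence $J(T)=\sum_\mu(\mu-1)^2/\mu\le p\varepsilon$. ∎

**Corollary 1.** *For large even $n$, each of the following separations holds on a family of the form (8), with $\rho\le N$. In each case, Algorithm 1 has classification error $o(1)$, whereas every one-pass learner with $\rho nB/100$ bits has average error $1/2-o(1)$ after $N$ images.*

*(i) For $N=\lfloor n^{1/200}\rfloor$ and $B=\Theta(\log^2n)$, Algorithm 1 needs $O(\rho\log n)$ images. The condition number is $\exp(O(\log^2n))$.*

*(ii) For $N=\lceil2^{\sqrt{\log n}}\rceil$ and $B=\Theta(\log n)$, Algorithm 1 needs $O(\rho\sqrt{\log n})$ images. The condition number is $n^{O(1)}$.*

*Proof.* Substitute these values in Theorem 3. ∎

In both cases, $N=2^{\Omega(N_0/\rho)}$, where $N_0$ is the number of images that Algorithm 1 reads.

**Remark 1 (Inexact gradient methods).** Suppose RiGD estimates its gradients from fresh images and stores $O(pn)$ numbers of $O(B)$ bits each. Theorem 3 applies with a suitable $\rho=O(p)$, provided $\rho\le N$. It covers every choice of step size, batch size, shrinkage, momentum and bias correction within that memory, as well as line search on sampled function values. It does not cover exact function values, repeated passes, or the stored $n\times n$ covariances used in the experiments of [1].

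**Remark 2 (A basis-free version).** Algorithm 1 uses the known division of an image into halves. A separation for the criterion (1) persists without this structure. Take the classes to be $N(0,K')$ and $N(0,K'')$, which form a rotation-invariant family. The proof of (9) gives $J(t^\top)\ge c\,2^{8B}$, within a constant factor of the best single channel. For a learner as in Theorem 3(ii), with $p\le N/2$, apply (10) to $\operatorname{diag}(T,T)$. It follows that $J(T)\le N2^{13B/2}$ with probability $1-O(1/N)$.

## 6 Conclusion

A small training set can be worth exponentially more than the same number of images in a stream. For the Gaussian classes constructed here, cutting the memory by a logarithmic factor turns an easy channel-learning problem into one that no one-pass method solves with $n^{1/200}$ images. Theorem 1 gives the reason: for fine geometric information about nearly orthogonal data, arbitrary memory is no stronger than a comparable number of stored linear combinations.

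The lower bound concerns a constructed family, which depends on the memory budget, and the exponent $1/200$ has not been optimized. It remains open whether a gap from polylogarithmically many images to $n^{\Omega(1)}$ can occur at polynomial condition number, and how the tradeoff changes with a few additional passes.

## References

[1] U. Talwar, M. K. Kupinski and A. Jalilzadeh. Riemannian inexact gradient descent for quadratic discrimination. arXiv:2507.04670, 2025.

[2] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 2005.

[3] M. K. Kupinski and E. Clarkson. Method for optimizing channelized quadratic observers for binary classification of large-dimensional image datasets. *J. Opt. Soc. Am. A* 32, 2015.

[4] K. Fukunaga and W. L. G. Koontz. Application of the Karhunen–Loève expansion to feature selection and ordering. *IEEE Trans. Comput.* C-19, 1970.

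[5] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[6] G. Kol, R. Raz and A. Tal. Time-space hardness of learning sparse parities. *STOC*, 2017.

[7] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[8] G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022.

[9] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[10] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[11] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[12] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

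[13] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[14] Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[15] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi. Query-to-communication lifting for BPP using inner product. *ICALP*, 2019.

[16] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[17] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

[18] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

[19] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

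[21] M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.
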